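# Cylinder Entropy Determines the Regret of Parameter Selection in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parameter selection, the reward parameter of a stochastic linear bandit is known to lie in one of $M$ given balls in $\mathbb R^d$. Existing regret bounds count the balls and ignore where they are. We determine the minimax regret against adaptive action sets for every arrangement of the balls, and more generally for every compact parameter set. Let $N_k(\varepsilon)$ be the least number of *parallel* affine subspaces of dimension less than $k$ that approximate the set to within $\varepsilon$. The minimax regret is $T\varepsilon$, where $\varepsilon$ solves
$$\max_k\; k\log N_k(\varepsilon)=T\varepsilon^2 .$$
This holds up to factors polylogarithmic in $d$ and $T$, with no loss in $M$, and up to an additive $\sqrt T$ that matters only for sets close to a line. For a union of balls, the rate is attained in polynomial time. Dimension and metric entropy give the correct rate for sets with an irreducible symmetry group, but they can miss it by a factor $d^{1/4}$ otherwise.

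## 1. Introduction

In a stochastic linear bandit, an agent repeatedly chooses a feature vector and receives its noisy inner product with an unknown parameter $\theta_*\in\mathbb R^d$. Without prior information, the optimal regret over $T$ rounds is $d\sqrt T$ up to logarithms (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Often, however, earlier tasks have narrowed the parameter down to a list of approximate models.

Moradipari et al. (2022) formalized this as *parameter selection*: the agent is given $M$ balls, one of which contains $\theta_*$. Their algorithm PS-OFUL has regret $\widetilde{\mathcal O}(d\sqrt{T\log M})$. This bound is the same whether the balls are aligned, clustered or scattered. In this paper we ask how the regret depends on their arrangement.

The answer is a single geometric quantity. Call the $\varepsilon$-neighborhood of an affine subspace a *cylinder*. For each $k$, we count the parallel cylinders of dimension less than $k$ needed to cover the models. The logarithm of this count is the information about $\theta_*$ that remains after the most favorable $k-1$ directions are disregarded. Acquiring a unit of this information costs about $k/\varepsilon^2$ rounds, and the most expensive $k$ determines the regret. Every compact set is approximated by a union of small balls, so we state the result for arbitrary parameter sets.

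The upper bound is a reduction to full-information learning, with one layer of exponential weights for each dyadic $k$. Each layer pays only for the dimension of its own cylinders. For the lower bound, we show that a set with no small cylinder cover contains many orthogonal pieces of high entropy. The adversary then offers only actions orthogonal to the posterior mean of *every* piece. This hides which piece contains $\theta_*$, even when a few bits would suffice to name it.

## 2. Problem Formulation

We describe the bandit problem and the parameter selection setting, define the complexity measure, and state the main theorem. We end with a geometric tool used for both bounds.

Throughout, $\mathbb B$ is the closed Euclidean unit ball, $P_E$ is the orthogonal projection onto a linear subspace $E$, and $J=\lfloor\log_2d\rfloor+1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

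### 2.1 Stochastic Linear Bandits

In round $t\in[T]$, the environment presents a finite nonempty set $\mathcal A_t\subset\mathbb B$. This set may depend on $\theta_*$ and on the history $H_t=(\mathcal A_s,a_s,y_s)_{s<t}$. The agent plays $a_t\in\mathcal A_t$ and observes $y_t=\langle a_t,\theta_*\rangle+\eta_t$, where $\eta_t$ is conditionally zero-mean and $1$-sub-Gaussian. Its regret is
$$\mathcal R(T,\theta_*)=\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle a-a_t,\theta_*\rangle .$$

### 2.2 Parameter Selection Setting

The agent knows a nonempty compact set $\Theta\subset\mathbb B$ that contains $\theta_*$. The minimax transfer regret is
$$\mathcal R_T^*(\Theta)=\inf_{\text{agents}}\ \sup_{\theta_*\in\Theta,\ \text{environments}}\mathbb E\,\mathcal R(T,\theta_*).$$
The setting of Moradipari et al. (2022), with norms and noise normalized, is
$$\Theta=\bigcup_{i=1}^M(\widehat\mu_i+b_i\mathbb B),\qquad \mathcal M=\{\widehat\mu_1,\dots,\widehat\mu_M\},\qquad b=\max_ib_i. \tag{1}$$
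Here $b_i$ is the radius of model $i$ plus the error bound on its estimated center $\widehat\mu_i$.

### 2.3 Cylinder Entropy

**Definition 2.1.** An *$\varepsilon$-cylinder cover* of $\Theta$ is a finite set $\mathcal Z$ together with a subspace $E$ such that $\Theta\subset\mathcal Z+E+\varepsilon\mathbb B$. Let $N_k(\varepsilon)$ be the least $|\mathcal Z|$ among such covers with $\dim E<k$. The *cylinder entropy* and the *critical radius* of $\Theta$ are
$$\Gamma(\varepsilon)=\max_{1\le k\le d}k\log N_k(\varepsilon),\qquad \varepsilon_T(\Theta)=\inf\{\varepsilon>0:\Gamma(\varepsilon)\le T\varepsilon^2\}.$$

Thus $N_1$ is the usual covering number, and $N_k=1$ for $k>d$. The function $\Gamma$ is nonincreasing, and $\varepsilon_T\le1$.

**Theorem 2.2.** *For every nonempty compact $\Theta\subset\mathbb B$ and every $T\ge1$,*
$$\frac{c\,T\varepsilon_T(\Theta)}{J^{3/2}\log(2T)}-\sqrt T\ \le\ \mathcal R_T^*(\Theta)\ \le\ CJ\,T\varepsilon_T(\Theta).$$
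*The term $\sqrt T$ can be deleted unless $\Theta$ lies within distance $T^{-1/2}$ of a line.*

Some exception for lines is necessary. If $\Theta$ lies on a ray from the origin, the best action is always known and the regret is zero.

### 2.4 Stages and Splitters

Both our efficient algorithm and our lower bound treat one scale at a time. A *stage* consists of a matrix $L$ with $\|L\|_{\rm op}\le1$, a scale $\rho>0$, and a finite partition of $\Theta$ into cells, such that $\|L(\theta-\theta')\|\le\rho$ whenever $\theta$ and $\theta'$ share a cell. We fix a point $\theta_S$ in each cell $S$ and set
$$u(\theta)=L(\theta-\theta_S)/\rho\in\mathbb B\qquad(\theta\in S).$$
A subspace $F$ is an *$N$-splitter* of the stage if, for every cell $S$, the set $P_{F^\perp}u(S)$ is covered by at most $N$ balls of radius $1/8$.

**Lemma 2.3.** *Let $\varepsilon\in(0,1]$ and $n=\lceil\log_2(2/\varepsilon)\rceil$. Suppose that every stage with $\rho>\varepsilon$ has an $N$-splitter of dimension at most $m$. Then $\Theta$ has an $\varepsilon$-cylinder cover with $|\mathcal Z|\le N^n$ and $\dim E\le nm$.*

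The proof is in Appendix A.

## 3. Parameter Selection Algorithm

Our algorithm, *parameter selection by layered exponential weights* (PS-LEW), takes a sequence of cylinder covers as input.

**Definition 3.1.** An *$\varepsilon$-ladder* consists of $\varepsilon$-cylinder covers $(\mathcal Z_j,E_j)$ of $\Theta$ for $j=0,\dots,J$, and numbers $k_j\ge\max\{2^j,\dim E_j\}$, such that
$$E_0=\{0\},\qquad|\mathcal Z_J|=1,\qquad k_j\log|\mathcal Z_{j-1}|\le T\varepsilon^2\quad(1\le j\le J).$$

The subspaces need not be nested. Projecting the points of $\mathcal Z_j$ onto $E_j^\perp$ and then onto $\mathbb B$ preserves the cover, so we assume $\mathcal Z_j\subset E_j^\perp\cap\mathbb B$.

Layer $j$ has one expert for each $z\in\mathcal Z_j$, which acts as if $\theta_*$ were close to $z+E_j$. The experts of layer $0$ are greedy. An expert of layer $j\ge1$ runs exponential weights over all of layer $j-1$, using a reward estimate shrunk towards its own cylinder. Its learning rate and regularizer are
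$$\alpha_j=\varepsilon/k_j,\qquad D_j=k_j^{-1}\big(\varepsilon^2P_{E_j}+P_{E_j^\perp}\big).$$

For a distribution $p$ on $\mathcal A_t$, write $p[f]=\sum_ap(a)f(a)$ and $V(p)=\sum_ap(a)aa^\top$. Let $\kappa$ be an absolute constant such that $\mathbb E[(2+|\eta|)^2e^{6(2+|\eta|)}]\le\kappa-2$ for every $1$-sub-Gaussian $\eta$.

---

**Algorithm 1: PS-LEW**

**Input:** an $\varepsilon$-ladder with $\varepsilon\le1/(4\kappa J)$. For $j\ge1$ and $z\in\mathcal Z_j$, let $q_1^{j,z}$ be uniform on $\mathcal Z_{j-1}$.

**For** $t=1,\dots,T$:

1. For $z\in\mathcal Z_0$, let $p_t^{0,z}$ be the point mass at a maximizer of $\langle a,z\rangle$ over $\mathcal A_t$.
2. For $j=1,\dots,J$ and $z\in\mathcal Z_j$, let $p_t^{j,z}=\sum_{z'}q_t^{j,z}(z')\,p_t^{j-1,z'}$. Write $p_t^J$ for the only distribution in layer $J$.
3. For each $j\ge1$, find a distribution $\pi_t^j$ with $\max_{a\in\mathcal A_t}a^\top(V(\pi_t^j)+D_j)^{-1}a\le3k_j$.
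4. Play $a_t\sim p_t=(1-J\varepsilon)p_t^J+\varepsilon\sum_{j=1}^J\pi_t^j$ and observe $y_t$.
5. Set $\beta_t^0=0$. For $j\ge1$, set
$$W_t^j=(V(p_t)+D_j)^{-1},\qquad w_t^j(a)=1+\frac{a^\top W_t^ja}{k_j},\qquad\beta_t^j=\beta_t^{j-1}+\kappa\varepsilon w_t^j .$$
6. For $j\ge1$ and $z\in\mathcal Z_j$, set
$$\widehat\theta_t^{j,z}=z+W_t^ja_t\big(y_t-\langle a_t,z\rangle\big),\qquad g_t^{j,z}(a)=\langle a,\widehat\theta_t^{j,z}\rangle+\varepsilon w_t^j(a)+\beta_t^{j-1}(a),$$
$$q_{t+1}^{j,z}(z')\propto q_t^{j,z}(z')\exp\big(\alpha_j\,p_t^{j-1,z'}[g_t^{j,z}]\big).$$

---

An expert of small weight learns poorly, because its preferred actions are rarely played. The bonus $\beta_t^j$ reimburses it for this. The bonus is passed up through the layers, and at the top its mean is only $\mathcal O(J\varepsilon)$.

### 3.1 Regret Analysis of PS-LEW

We give the bound and outline its proof. Full proofs are in Appendix B.

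**Theorem 3.2.** *Given an $\varepsilon$-ladder with $\varepsilon\le1/(4\kappa J)$, PS-LEW satisfies $\mathbb E\,\mathcal R(T,\theta_*)\le CJ\varepsilon T$ for every $\theta_*\in\Theta$ and every environment.*

For larger $\varepsilon$, every agent satisfies this bound, since the regret is at most $2T$.

***Proof Sketch.*** **Step 1.** The leverages $w_t^j$ are small on average and bounded pointwise.

**Lemma 3.3.** *The distributions $\pi_t^j$ exist and can be found in time polynomial in $d$, $k_j$, $1/\varepsilon$ and $|\mathcal A_t|$. Moreover, $p_t[w_t^j]\le3$, and $a^\top W_t^ja\le3k_j/\varepsilon$ for all $a\in\mathcal A_t$.*

**Step 2.** In each layer, choose $z_j^*\in\mathcal Z_j$ with $\|P_{E_j^\perp}\theta_*-z_j^*\|\le\varepsilon$. The total reward plus bonus of this expert is
$$U_j=\mathbb E\sum_{t=1}^Tp_t^{j,z_j^*}\big[\langle\cdot,\theta_*\rangle+\beta_t^j\big].$$

**Lemma 3.4.** *For $1\le j\le J$, we have $U_{j-1}\le U_j+(1+32\kappa^2j^22^{-j})\,\varepsilon T$.*

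Theorem 3.2 follows by summing over the layers (Appendix B.3).

To obtain the upper bound in Theorem 2.2, take any $\varepsilon>\varepsilon_T$, put $k_j=2^j$, and use covers attaining $N_{2^j}(\varepsilon)$. Since $2^j\log N_{2^{j-1}}(\varepsilon)\le2\Gamma(\varepsilon)\le2T\varepsilon^2$, these covers form a $\sqrt2\varepsilon$-ladder. Now let $\varepsilon\downarrow\varepsilon_T$.

### 3.2 Computing a Ladder

Finding an optimal cylinder cover is a nonconvex problem. A splitter, however, can be found by minimizing a Gaussian width, which is a convex problem. Running times below count arithmetic operations and eigendecompositions.

**Lemma 3.5.** *Let $\Theta$ have at most $M$ points. Let $k\in[d]$, $\varepsilon\in(0,1/128]$, $\zeta\in(0,1)$ and $n=\lceil\log_2(2/\varepsilon)\rceil$. A randomized procedure running in time $\mathrm{poly}(M,d,n,1/\zeta)$ returns a $128\varepsilon$-cylinder cover with $|\mathcal Z|\le M$ and $\dim E\le2n(k-1)$. With probability at least $1-\zeta$, the cover also satisfies $\log|\mathcal Z|\le Cn\log N_k(\varepsilon)$.*

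**Theorem 3.6.** *In the setting (1), there is an agent whose running time, including preprocessing, is polynomial in $M$, $d$, $T$ and $\max_t|\mathcal A_t|$, and whose expected regret is at most*
$$CJ\log(2T)\Big(1+\min\{bT,d\sqrt T\}+T\varepsilon_T(\mathcal M)\Big).$$

Corollary 5.1 shows that this is the minimax rate for every arrangement of the balls.

### 3.3 Related Work (Upper Bounds)

PS-OFUL builds on the online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012). Applied to a fine net of $\Theta$, that conversion gives regret $\widetilde{\mathcal O}(\sqrt{dT\log N_1})$, as do the methods of Foster et al. (2020) and Zhang (2022). Johnson et al. (2016) give Gaussian-width bounds for norm-structured parameters, again with a factor $\sqrt d$. For latent bandits, Hong et al. (2020) obtain $\widetilde{\mathcal O}(\sqrt{MT})$ plus $T$ times the model error. For $M$ points, $\Gamma\le\min\{d\log N_1,\,M\log M\}$, so our bound recovers both the entropy rate and the latent bandit rate. Example 5.3 shows that it can be polynomially smaller than both.

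PS-LEW uses several known devices. Exponential weights with least-squares estimates and an exploration design appear in Bubeck et al. (2012), regularized designs in Camilleri et al. (2021), and leverage bonuses in Bartlett et al. (2008). Foster et al. (2020) and Luo et al. (2022) use a bias in a master algorithm to compensate its base learners. Cesa-Bianchi et al. (2017) stack exponential weights over nets of decreasing radius. Our layers all have the same radius and differ in dimension.

## 4. A Lower Bound for Every Parameter Set

### 4.1 Analysis of the Lower Bound

We now prove the lower bound in Theorem 2.2. The lemmas are proved in Appendix C. Put
$$\delta=\frac1{32\sqrt J},\qquad\gamma=\frac{\delta^2}{256}.$$

**Definition 4.1.** An *$h$-piece* of a stage is a pair $(S',E)$, where $S'$ is a finite nonempty subset of one cell and $E$ is a subspace with $\dim E>h$. We require that, for every subspace $G\subset E$ with $\dim G\le\frac12\dim E$, at most a fraction $e^{-h}$ of the points $\theta\in S'$ satisfy $\operatorname{dist}(P_Eu(\theta),G)\le\delta$. Pieces are *orthogonal* if their subspaces are.

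**Step 1.** Pieces are the only obstruction to a splitter of small dimension.

**Lemma 4.2.** *For every stage and every $h\ge1$, there is a possibly empty family of mutually orthogonal $h$-pieces whose subspaces sum to an $e^{(J+4)h}$-splitter.*

**Step 2.** Orthogonal pieces force a regret governed by their *total* dimension.

**Lemma 4.3.** *Let $\varepsilon\in(0,1]$ and $h\ge1/\gamma$. If a stage with $\rho\ge\varepsilon$ has mutually orthogonal $h$-pieces of total dimension $m>0$, then*
$$\mathcal R_T^*(\Theta)\ge\frac{\delta^2}{512}\min\{\varepsilon T,\sqrt{mhT}\}.$$

**Step 3.** When the entropy is small, an embedded multi-armed bandit suffices.

**Lemma 4.4.** *If $k\ge2$ and $N_k(\varepsilon)\ge2$, then $\mathcal R_T^*(\Theta)\ge\frac18\min\{\varepsilon T,\sqrt{kT}\}$.*

**Step 4.** We combine the lemmas. If $\varepsilon_T\le T^{-1/2}$, the claimed lower bound is nonpositive for small $c$. Otherwise let $\varepsilon=\varepsilon_T/2$ and $n=\lceil\log_2(2/\varepsilon)\rceil\le C\log(2T)$. By the definition of $\varepsilon_T$, there is a $k$ such that $\Lambda=\log N_k(\varepsilon)$ satisfies $k\Lambda>T\varepsilon^2$. Put $h=\Lambda/(2n(J+4))$.

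Suppose first that $h\ge1/\gamma$. If every stage with $\rho>\varepsilon$ had an $e^{(J+4)h}$-splitter of dimension at most $k/(2n)$, Lemma 2.3 would give $\log N_k(\varepsilon)\le\Lambda/2$, a contradiction. By Lemma 4.2, some such stage therefore has orthogonal $h$-pieces of total dimension $m>k/(2n)$. Then $mh\ge T\varepsilon^2/(4n^2(J+4))$, and Lemma 4.3 gives $\mathcal R_T^*\ge c\varepsilon T/(nJ^{3/2})$.

Suppose next that $h<1/\gamma$. Then $\Lambda\le CnJ^2$, so $\sqrt{kT}\ge c\varepsilon T/(J\sqrt n)$. If $k\ge2$, Lemma 4.4 applies because $\Lambda>0$, and it gives the claim. If $k=1$, the last inequality shows that the claimed bound is nonpositive for small $c$.

Finally, if $\Theta$ is not within $T^{-1/2}$ of a line, then $N_2(T^{-1/2})\ge2$. Lemma 4.4 gives $\mathcal R_T^*\ge\sqrt T/8$, which absorbs the additive term. ∎

### 4.2 Related Work (Lower Bounds)

Matching lower bounds are known for particular parameter sets, such as $d\sqrt T$ for unstructured parameters and $\sqrt{sdT}$ for $s$-sparse ones (Lattimore & Szepesvári, 2020, Chapter 24). Jin (2026) determines the dependence on the number of adaptively chosen actions when $\Theta=\mathbb B$. That construction also builds action sets from the current posterior, in its case a Gaussian one.

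The decision-estimation coefficient (Foster et al., 2021) gives upper and lower bounds for general model classes. They differ by an estimation factor, which for $M$ models is $\log M$ in the sample complexity. Chen et al. (2024) discuss this gap and close it up to polynomial factors for convex classes. Our comparison with a pure-noise history is an instance of their interactive Fano method. Since $\log M$ can be polynomial in $d$, those results do not determine the rate studied here. To our knowledge, Theorem 2.2 is the first bound that is tight up to logarithms for every parameter set.

The equation $\Gamma(\varepsilon)=T\varepsilon^2$ is a bandit analogue of the entropy equation for statistical estimation (Yang & Barron, 1999). The numbers $N_k$ are related to the nonlinear widths of Temlyakov (1998), in which the approximating subspaces need not be parallel.

## 5. Consequences and Examples

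We write $\approx$ for equality up to constants and powers of $\log(2dT)$. Proofs are in Appendix D.

**Corollary 5.1 (Unions of balls).** *In the setting (1),*
$$\mathcal R_T^*(\Theta)+\sqrt T\ \approx\ \sqrt T+\min\{bT,d\sqrt T\}+T\varepsilon_T(\mathcal M),$$
*and $T\varepsilon_T(\mathcal M)\le\sqrt{T\min\{M,d\}\log M}$.*

The middle term is the cost of learning inside the largest ball. The cost of identifying the ball is added to it and depends only on the centers.

**Corollary 5.2 (Symmetric sets).** *Suppose that $\Theta$ is invariant under a compact group of orthogonal matrices with no invariant subspace other than $\{0\}$ and $\mathbb R^d$. Let $\bar\varepsilon_T=\inf\{\varepsilon>0:d\log N_1(\varepsilon)\le T\varepsilon^2\}$. Then $\varepsilon_T\le\bar\varepsilon_T\le\sqrt{32J}\,\varepsilon_T$.*

For such sets, known covering numbers (Schütt, 1984; Candès & Plan, 2011) give the minimax regret directly. In the table, $d,s\ge2$ and $1/T\le\varepsilon\le1/2$.

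| Parameter set | $\log N_1(\varepsilon)\approx$ | $\mathcal R_T^*\approx$ | Range |
|---|---|---|---|
| Unit $\ell_p$ ball, fixed $p\in[1,2)$ | $\min\{d,\varepsilon^{-2p/(2-p)}\}$ | $d^{(2-p)/4}T^{(2+p)/4}$ | $d\le T\le d^{1+2/p}$ |
| $s\times s$ matrices of rank at most $r$ and Frobenius norm at most $1$ | $sr$ | $\sqrt{s^3rT}$ | $T\ge s^3r$ |

In particular, the low-rank rate of Lu et al. (2021) is minimax when action sets are adaptive. Without symmetry, covering numbers do not determine the regret.

**Example 5.3.** Let $d=s^2\ge4$, and divide the coordinates into $s$ blocks of size $s$. Let $Q_l$ be the set of vectors with entries $\pm s^{-1/2}$ in block $l$ and zeros elsewhere. Put
$$\Theta'=\{\pm e_1,\dots,\pm e_d\}\cup Q_1,\qquad\Theta''=\Theta'\cup Q_2\cup\dots\cup Q_s .$$
For both sets, $\log M$ is of order $\sqrt d$, and so is $\log N_1(\varepsilon)$ for every $\varepsilon\le1/2$. Neither set is within $1/2$ of an affine subspace of dimension at most $d/2$. Nevertheless, for $T\ge d^{3/2}$,
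$$\mathcal R_T^*(\Theta')\approx d^{1/2}\sqrt T,\qquad\mathcal R_T^*(\Theta'')\approx d^{3/4}\sqrt T .$$

## 6. Conclusions

Cylinder entropy determines the minimax expected regret of parameter selection for every arrangement of the models, up to logarithms in $d$ and $T$, and a polynomial-time agent attains it. Our lower bound uses action sets that are adaptive and may be large. We leave open the corresponding characterization for action sets that are fixed in advance or of bounded size, as well as the exact logarithmic factors.

## A. Proof of Lemma 2.3

Start from $L=I$, $\rho=2$ and a single cell. Given a stage with splitter $F$, divide each cell into at most $N$ cells, according to which ball of radius $1/8$ contains $P_{F^\perp}u(\theta)$. Put
$$L'=\big(P_{F^\perp}+\tfrac14P_F\big)L .$$
Then $\|L'\|_{\rm op}\le1$. If $\theta$ and $\theta'$ share a new cell, then $\|L'(\theta-\theta')\|\le\rho/4+\rho/4$. This is therefore a stage of scale $\rho/2$.

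Perform $n$ such steps. All scales at which a splitter is needed exceed $\varepsilon$, and the final scale is $2^{1-n}\le\varepsilon$. Let $E$ be the sum of the $n$ splitters and $L_n$ the final matrix. Since $L-L'=\frac34P_FL$ has range in $F$, the matrix $I-L_n$ has range in $E$. Hence every $\theta$ in a final cell $S$ satisfies
$$\theta=L_n\theta_S+(I-L_n)\theta+L_n(\theta-\theta_S)\in L_n\theta_S+E+\varepsilon\mathbb B .$$
There are at most $N^n$ final cells. ∎

## B. Proofs of Section 3

The standard facts (F1)–(F6) used below are stated in Appendix E.

### B.1 Proof of Lemma 3.3

Let $p$ be any distribution on $\mathcal A_t$, and put $Y=D_j^{-1/2}V(p)D_j^{-1/2}$. Work in an orthonormal basis adapted to $E_j\oplus E_j^\perp$. Since $((I+Y)^{-1})_{ii}\ge1/(1+Y_{ii})$,
$$\operatorname{tr}\big((V(p)+D_j)^{-1}V(p)\big)=d-\operatorname{tr}\big((I+Y)^{-1}\big)\le\sum_i\min\{1,Y_{ii}\}\le\dim E_j+k_j\operatorname{tr}V(p)\le2k_j. \tag{2}$$
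Taking $p=p_t$ gives $p_t[w_t^j]\le3$.

Consider the concave function $\pi\mapsto\log\det(V(\pi)+D_j)$. Its derivative in the direction from $\pi$ to the point mass at $a$ is
$$a^\top(V(\pi)+D_j)^{-1}a-\operatorname{tr}\big((V(\pi)+D_j)^{-1}V(\pi)\big).$$
Its second derivative along any segment of the simplex is at most $4\|D_j^{-1}\|_{\rm op}^2\le4k_j^2/\varepsilon^4$ in absolute value. By (F5), we can find in polynomial time a $\pi$ at which all these directional derivatives are at most $1$. By (2), this $\pi$ is a valid choice of $\pi_t^j$.

Finally, $V(p_t)+D_j\succeq\varepsilon(V(\pi_t^j)+D_j)$, which gives the pointwise bound. ∎

### B.2 Proof of Lemma 3.4

Fix $j$ and $z=z_j^*$. Abbreviate $\alpha=\alpha_j$, $D=D_j$, $W=W_t^j$, $w=w_t^j$ and $g_t=g_t^{j,z}$. Let $\mathbb E_t$ denote expectation given $H_t$ and $\mathcal A_t$.

*Bias.* We have $\mathbb E_t\widehat\theta_t^{j,z}=\theta_*-WD(\theta_*-z)$ and $\|\theta_*-z\|_D^2\le2\varepsilon^2/k_j$. Since $W\preceq D^{-1}$,
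$$|\langle a,WD(\theta_*-z)\rangle|\le\|a\|_W\|\theta_*-z\|_D\le\varepsilon\sqrt{2\|a\|_W^2/k_j}\le\varepsilon w(a).$$
Therefore
$$0\le\mathbb E_tg_t(a)-\langle a,\theta_*\rangle-\beta_t^{j-1}(a)\le2\varepsilon w(a). \tag{3}$$

*Exponential weights.* Let $\psi(x)=e^x-1-x$. By Jensen's inequality and $\log x\le x-1$,
$$\log\sum_{z'}q_t^{j,z}(z')\exp\big(\alpha p_t^{j-1,z'}[g_t]\big)\le\log p_t^{j,z}[e^{\alpha g_t}]\le p_t^{j,z}[\alpha g_t+\psi(\alpha g_t)].$$
The left sides telescope over $t$. Keeping only the term $z'=z_{j-1}^*$ in the resulting sum gives
$$\sum_tp_t^{j-1,z_{j-1}^*}[g_t]\le\frac{\log|\mathcal Z_{j-1}|}{\alpha}+\sum_tp_t^{j,z}\Big[g_t+\frac{\psi(\alpha g_t)}{\alpha}\Big]. \tag{4}$$
By Definition 3.1, the first term on the right is at most $\varepsilon T$.

*Second-order term.* Write $\alpha g_t(a)=x+\xi r$, where
$$x=\alpha\big(\langle a,z\rangle+\varepsilon w(a)+\beta_t^{j-1}(a)\big),\qquad\xi=\alpha\,a^\top Wa_t,\qquad r=y_t-\langle a_t,z\rangle .$$
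Lemma 3.3 gives $|\xi|\le3$ and $\varepsilon w_t^l\le4$ for every $l$. Since $\alpha\le\varepsilon2^{-j}$, it follows that $|x|\le4\kappa j\alpha\le1/2$. Also $|r|\le2+|\eta_t|$.

The function $\psi$ is convex, satisfies $\psi(v)\le v^2$ for $|v|\le1$, and satisfies $\psi(v)\le\frac12v^2e^{|v|}$ for all $v$. Hence
$$\psi(x+\xi r)\le\tfrac12\psi(2x)+\tfrac12\psi(2\xi r)\le2x^2+\xi^2r^2e^{6|r|}.$$
Moreover,
$$\mathbb E_t\xi^2=\alpha^2a^\top WV(p_t)Wa\le\alpha^2\|a\|_W^2\le\alpha\varepsilon w(a).$$
Conditioning first on $a_t$ and using the definition of $\kappa$, we obtain
$$\frac{\mathbb E_t\psi(\alpha g_t(a))}{\alpha}\le32\kappa^2j^22^{-j}\varepsilon+(\kappa-2)\varepsilon w(a). \tag{5}$$

Take expectations in (4). All the distributions in it are determined by $H_t$ and $\mathcal A_t$. Apply the lower bound in (3) on the left, and the upper bound in (3) together with (5) on the right. The multiples of $w$ add up to $\kappa\varepsilon w=\beta_t^j-\beta_t^{j-1}$, which proves the lemma. ∎

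### B.3 Proof of Theorem 3.2

Since $\|\theta_*-z_0^*\|\le\varepsilon$, the greedy expert satisfies
$$U_0\ge\mathbb E\sum_t\max_{a\in\mathcal A_t}\langle a,\theta_*\rangle-2\varepsilon T .$$
At the top layer, $p_t^J\le2p_t$, so Lemma 3.3 gives $p_t^J[\beta_t^J]\le6\kappa J\varepsilon$. The mean rewards of $p_t^J$ and $p_t$ differ by at most $2J\varepsilon$. Thus
$$U_J\le\mathbb E\sum_t\langle a_t,\theta_*\rangle+(6\kappa+2)J\varepsilon T .$$
Summing Lemma 3.4 and using $\sum_{j\ge1}j^22^{-j}=6$, the expected regret is at most $\big(2+192\kappa^2+(6\kappa+3)J\big)\varepsilon T$. ∎

### B.4 Proof of Lemma 3.5

We run the construction of Appendix A with target radius $128\varepsilon$. It needs splitters for at most $n$ stages, each with $\rho>128\varepsilon$. For such a stage, consider the convex program
$$\min\ \mathbb E_{g\sim\mathcal N(0,I)}\max_{\theta\in\Theta}\langle g,x_\theta\rangle,\qquad x_\theta=(I-X)u(\theta)+v_\theta .$$
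The variables are a symmetric matrix $X$ with $0\preceq X\preceq I$ and $\operatorname{tr}X\le k-1$, and vectors $v_\theta\in\frac1{64}\mathbb B$.

*The optimum is small.* Let $(\mathcal Z,E)$ attain $N=N_k(\varepsilon)$. Every $u(\theta)$ lies in $L(\mathcal Z-\mathcal Z)/\rho+LE+\frac1{64}\mathbb B$. With $X=P_{LE}$, we can therefore choose the $v_\theta$ so that the $x_\theta$ take at most $N^2$ values. These have norm at most $65/64$, so by (F3) the optimum is at most $3\sqrt{\log N}$.

*Solving the program.* The feasible set has diameter $\mathcal O(\sqrt{d+M})$, and projecting onto it takes one eigendecomposition and $M$ rescalings. One sample of $g$ gives a stochastic subgradient with second moment at most $2d$. Fix a small absolute constant $c_0$. By (F4) and Markov's inequality, polynomially many steps give a feasible point that is $c_0$-optimal with probability at least $1-\zeta/n$.

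*Rounding.* Let $F$ be spanned by the eigenvectors of $X$ with eigenvalue above $1/2$. Then $\dim F\le2(k-1)$, and $\|P_{F^\perp}v\|\le2\|(I-X)v\|$ for all $v$. Greedily choose a maximal subset of $\{x_\theta\}$ with pairwise distances above $1/32$, and let $N'$ be its size. If $\|x_\theta-x_{\theta'}\|\le1/32$, then
$$\|P_{F^\perp}(u(\theta)-u(\theta'))\|\le2\big(\tfrac1{32}+\tfrac2{64}\big)=\tfrac18 .$$
Thus $F$ is an $N'$-splitter.

When the feasible point is $c_0$-optimal, (F3) gives $\sqrt{\log N'}\le C(3\sqrt{\log N}+c_0)$. For small $c_0$, this forces $N'=1$ when $N=1$. In all cases, $\log N'\le C\log N$. A union bound over the stages completes the proof. The bound $|\mathcal Z|\le M$ holds because cells are nonempty. ∎

### B.5 Proof of Theorem 3.6

If $b>d/\sqrt T$, run OFUL. It takes polynomial time on finite action sets and has expected regret $\mathcal O(d\sqrt T\log(2T))$ (Abbasi-Yadkori et al., 2011).

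Otherwise, consider each power of two $\varepsilon\in[1/(256T),1/128]$, and let $n=\lceil\log_2(2/\varepsilon)\rceil$. For $j=0,\dots,J-1$, apply Lemma 3.5 to $\mathcal M$ with $k=2^j$ and $\zeta=1/(2JT)$. Add the cover $(\{0\},\mathbb R^d)$ as layer $J$, and put $k_j=2^{j+1}n$. The result is an $\varepsilon'$-ladder for $\Theta$, with the computable radius
$$\varepsilon'=b+128\varepsilon+\max_{1\le j\le J}\sqrt{k_j\log|\mathcal Z_{j-1}|/T}.$$
Run PS-LEW on the ladder with the smallest $\varepsilon'$, or play arbitrarily if that radius exceeds $1/(4\kappa J)$. Each layer has at most $M$ experts and $\varepsilon'\ge1/(2T)$, so the running time is polynomial.

If $\varepsilon_T(\mathcal M)\ge1/128$, the claimed bound is trivial. Otherwise some grid point satisfies $\varepsilon_T(\mathcal M)<\varepsilon\le2\varepsilon_T(\mathcal M)+1/T$. For this point, with probability at least $1-1/T$, we have $k_j\log|\mathcal Z_{j-1}|\le Cn^2T\varepsilon^2$ for all $j$. Then $\varepsilon'\le b+Cn\varepsilon$, and Theorem 3.2 gives the bound. The failure event adds at most $2$ to the expected regret. ∎

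## C. Proofs of Section 4

### C.1 Proof of Lemma 4.2

Take a family of mutually orthogonal $h$-pieces of maximal total dimension, and let $F$ be the sum of its subspaces. Suppose $F$ is not an $e^{(J+4)h}$-splitter. Then some cell contains a finite set $S_0$ with $|S_0|>e^{(J+4)h}$ whose images under $P_{F^\perp}u$ are pairwise more than $1/8$ apart.

Put $K_0=F^\perp$. As long as $\dim K_l>h$, maximality implies that $(S_l,K_l)$ is not an $h$-piece. There is then a subspace $K_{l+1}\subset K_l$ of at most half the dimension such that
$$S_{l+1}=\{\theta\in S_l:\|P_{K_l}u(\theta)-P_{K_{l+1}}u(\theta)\|\le\delta\}$$
has more than $e^{-h}|S_l|$ elements. After $l\le J$ steps, we reach $\dim K_l\le h$ with $|S_l|>e^{4h}$.

For $\theta\in S_l$, the successive differences of projections are orthogonal, so
$$\|P_{K_0}u(\theta)-P_{K_l}u(\theta)\|\le\delta\sqrt J=\tfrac1{32}.$$
The points $P_{K_l}u(\theta)$, $\theta\in S_l$, are therefore pairwise more than $1/16$ apart. They lie in a unit ball of dimension at most $h$. By (F1), $|S_l|\le33^h<e^{4h}$, a contradiction. ∎

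### C.2 Proof of Lemma 4.3

Let the pieces be $(S_i,E_i)$ for $i\in[r]$, and let $m_i=\dim E_i$. Since $m_i>h$, we have $r\le m/h\le\gamma m$. Let $o_i=L\theta_S$, where $S$ is the cell containing $S_i$. Put
$$\Delta=\frac{\sqrt\gamma}{8}\min\{\varepsilon,\sqrt{mh/T}\}.$$

**The prior.** Draw an index $\iota$ with $\mathbb P(\iota=i)=m_i/m$, and draw $\theta_*$ uniformly from $S_\iota$. Write $u=u(\theta_*)$, so that $L\theta_*=o_\iota+\rho u$. The noise is standard Gaussian. It suffices to bound the regret of an arbitrary agent on average over this prior.

**The action sets.** These will be deterministic functions of the history. Hence the posterior of $(\iota,\theta_*)$ given $H_t$ is proportional to the prior times
$$\prod_{s<t}\exp\big(-(y_s-\langle a_s,\theta_*\rangle)^2/2\big).$$
This formula is defined for every history and does not depend on the agent. Conditioning further on $a_t$ does not change it. Define
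$$\bar u_{t,i}=\mathbb E[u\mid H_t,\iota=i],\qquad\Sigma_{t,i}=\mathbb E[uu^\top\mid H_t,\iota=i],\qquad\Sigma_t=\mathbb E[uu^\top\mid H_t].$$
Let $G_t$ be the span of:

- the vectors $o_i$ and $\bar u_{t,i}$, for $i\in[r]$;
- the eigenvectors of each $\Sigma_{t,i}$ with eigenvalue above $1/(\gamma h)$;
- the eigenvectors of $\Sigma_t$ with eigenvalue above $1/(\gamma m)$.

All these matrices have trace at most $1$, so
$$\dim G_t\le2r+r\gamma h+\gamma m\le4\gamma m. \tag{6}$$
For each $\theta\in\bigcup_iS_i$, let $v$ be the unit vector along $P_{G_t^\perp}u(\theta)$, or zero if this projection vanishes. Put the action $(\Delta/\rho)L^\top v$ in $\mathcal A_t$. These actions lie in $\mathbb B$.

Write the played action as $a_t=(\Delta/\rho)L^\top v_t$, with $v_t\in G_t^\perp\cap\mathbb B$ determined by $(H_t,a_t)$. Since $v_t\perp o_\iota$, its mean reward is $\Delta\langle v_t,u\rangle$. Since $v_t\perp\bar u_{t,\iota}$, this has expectation zero given $(H_t,a_t,\iota)$. The action associated with $\theta_*$ has mean reward $\Delta\operatorname{dist}(u,G_t)$. Hence
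$$\mathbb E\,\mathcal R(T,\theta_*)\ge\Delta\sum_{t=1}^T\mathbb E\operatorname{dist}(u,G_t). \tag{7}$$

**Two information bounds.** Let $\mathbb P$ be the law of $(\iota,\theta_*,H_{T+1})$. Let $\mathbb Q$ be its law with the same prior, agent and map $H_t\mapsto\mathcal A_t$, but with independent $\mathcal N(0,1)$ rewards. Under $\mathbb Q$, the history is independent of $(\iota,\theta_*)$. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{\Delta^2}2\sum_t\mathbb E\langle v_t,u\rangle^2=\frac{\Delta^2}2\sum_t\mathbb E[v_t^\top\Sigma_tv_t]\le\frac{\Delta^2T}{2\gamma m}\le\frac h{128}. \tag{8}$$

The marginals $\mathbb P',\mathbb Q'$ of $(\iota,H_{T+1})$ are much closer. Under $\mathbb P$, given $(\iota,H_t,a_t)$, the reward is a mixture of laws $\mathcal N(\xi,1)$ with $\xi=\Delta\langle v_t,u\rangle$. Here $|\xi|\le1$, the conditional mean of $\xi$ is zero, and its conditional variance is
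$$\sigma_t^2=\Delta^2v_t^\top\Sigma_{t,\iota}v_t\le\frac{\Delta^2}{\gamma h}\le\frac1{64h}.$$
The $\chi^2$-divergence of this mixture from $\mathcal N(0,1)$ is $\mathbb Ee^{\xi\xi'}-1$, where $\xi'$ is a conditionally independent copy of $\xi$. Since $e^x\le1+x+x^2$ on $[-1,1]$, this is at most $\sigma_t^4$. Using $\mathrm{KL}\le\chi^2$, the chain rule and (8),
$$\mathrm{KL}(\mathbb P'\|\mathbb Q')\le\frac1{64h}\sum_t\mathbb E\sigma_t^2=\frac{2\,\mathrm{KL}(\mathbb P\|\mathbb Q)}{64h}\le2^{-12}. \tag{9}$$

**The subspace $G_t$ misses $u$.** Fix $t$. Call piece $i$ *exposed* if $\operatorname{tr}(P_{E_i}P_{G_t})>\delta^2m_i/8$. By orthogonality and (6), $\sum_i\operatorname{tr}(P_{E_i}P_{G_t})\le4\gamma m$. The exposed pieces therefore have total dimension at most $32\gamma m/\delta^2=m/8$. Independence gives $\mathbb Q(\iota\text{ is exposed})\le1/8$. This event depends only on $(\iota,H_t)$, so (9) and (F2) give
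$$\mathbb P(\iota\text{ is exposed})\le1/4. \tag{10}$$

Suppose $i$ is not exposed. Let $G'\subset E_i$ be spanned by the left singular vectors of $P_{E_i}P_{G_t}$ with singular value above $\delta/2$. Since $\|P_{E_i}P_{G_t}\|_F^2=\operatorname{tr}(P_{E_i}P_{G_t})$, we have $\dim G'\le m_i/2$. If $x\in\mathbb B$ and $\operatorname{dist}(x,G_t)\le\delta/2$, then both terms of
$$P_{E_i}x=P_{E_i}P_{G_t}x+P_{E_i}P_{G_t^\perp}x$$
are within $\delta/2$ of $G'$. Thus $\operatorname{dist}(P_{E_i}x,G')\le\delta$.

Let $\mathcal E$ be the event that $\iota$ is not exposed and $\operatorname{dist}(u,G_t)\le\delta/2$. Under $\mathbb Q$, given $(\iota,H_t)$, the subspace $G'$ is fixed and $\theta_*$ is uniform on $S_\iota$. Definition 4.1 gives $\mathbb Q(\mathcal E)\le e^{-h}$. By (8) and (F2),
$$\mathbb P(\mathcal E)\le\frac1{128}+\frac{\log2}{h}\le\frac14 .$$
Together with (10), this gives $\mathbb P(\operatorname{dist}(u,G_t)>\delta/2)\ge1/2$. By (7), the expected regret is at least $\Delta T\delta/4$, which is the claimed bound. ∎

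### C.3 Proof of Lemma 4.4

We combine the maximal-volume argument of Awerbuch & Kleinberg (2004) with the multi-armed lower bound of Auer et al. (2002).

Since $N_k(\varepsilon)\ge2$, every subspace of dimension less than $k$ is more than $\varepsilon$ away from some point of $\Theta$. Choose $\theta_1,\dots,\theta_k\in\Theta$ spanning a parallelotope of maximal volume. This volume is positive. By maximality, each $\theta_i$ is a farthest point of $\Theta$ from the span of the others, so its distance from that span exceeds $\varepsilon$.

Let $\Delta=\frac12\min\{\varepsilon,\sqrt{k/T}\}$. There are then $x_1,\dots,x_k\in\mathbb B$ with $\langle x_i,\theta_l\rangle=\Delta\mathbf 1\{i=l\}$. Offer these actions in every round, with standard Gaussian noise.

Let $T_i$ count the plays of $x_i$. Let $\mathbb E_i$ refer to $\theta_*=\theta_i$, and $\mathbb E_0$ to pure-noise rewards. Pinsker's inequality gives $\mathbb E_iT_i\le\mathbb E_0T_i+\frac12T\Delta\sqrt{\mathbb E_0T_i}$. Averaging over $i$,
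$$\frac1k\sum_i\mathbb E_iT_i\le\frac Tk+\frac{T\Delta}2\sqrt{\frac Tk}\le\frac{3T}4 .$$
The average regret is therefore at least $\Delta T/4$. ∎

## D. Proofs of Section 5

**Corollary 5.1.** An $\varepsilon$-cylinder cover of $\mathcal M$ is an $(\varepsilon+b)$-cylinder cover of $\Theta$. Hence
$$\varepsilon_T(\mathcal M)\le\varepsilon_T(\Theta)\le\varepsilon_T(\mathcal M)+b .$$
By (F1), $\Gamma(\varepsilon)\le d^2\log(1+2/\varepsilon)$, so $\varepsilon_T(\Theta)\le Cd\sqrt{\log(2T)/T}$.

Take $k=\lceil d/2\rceil$ and $\dim E<k$. The projection of the largest ball onto $E^\perp$ is a ball of radius $b$ and dimension at least $d/2$. Comparing volumes, $N_k(\varepsilon)\ge2^{d/2}$ for $\varepsilon\le b/2$. Thus $\varepsilon_T(\Theta)\ge c\min\{b,d/\sqrt T\}$, and Theorem 2.2 gives the first claim.

For the set $\mathcal M$, we have $N_k\le M$ for all $k$ and $N_k=1$ for $k\ge M$. This gives the second claim. ∎

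**Corollary 5.2.** The first inequality follows from $N_k\le N_1$. For the second, let $\varepsilon>\varepsilon_T$ and $k=\lceil d/2\rceil$, and let $(\mathcal Z,E)$ attain $N_k(\varepsilon)$.

For a Haar-distributed group element $g$, the symmetric matrix $\mathbb E[gP_{E^\perp}g^\top]$ commutes with the group. Its eigenspaces are invariant, so it is a multiple of $I$. Its trace shows that the multiple is at least $1/2$. By (F6), there are $r=16J$ group elements with $\sum_lg_lP_{E^\perp}g_l^\top\succeq\frac r4I$.

Label each $\theta\in\Theta$ by $r$ cylinders of the cover that contain $g_1^\top\theta,\dots,g_r^\top\theta$. Two points with the same label satisfy
$$\frac r4\|\theta-\theta'\|^2\le\sum_l\|P_{E^\perp}g_l^\top(\theta-\theta')\|^2\le4r\varepsilon^2 .$$
Thus $N_1(4\varepsilon)\le N_k(\varepsilon)^r$, and $d\log N_1(4\varepsilon)\le2r\Gamma(\varepsilon)\le32JT\varepsilon^2$. It follows that $\bar\varepsilon_T\le\sqrt{32J}\,\varepsilon$. ∎

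**The table and Example 5.3.** The mean squared distance of $\pm e_1,\dots,\pm e_l$ from an affine subspace of dimension at most $l/2$ is at least $1/2$. With $l=2$, this gives $N_2(1/2)\ge2$ for all the sets in question. Lemma 4.4 then gives $\mathcal R_T^*\ge\sqrt T/16$, so the additive term in Theorem 2.2 can be dropped.

The table follows from Corollary 5.2 by solving $d\log N_1(\varepsilon)=T\varepsilon^2$. For the $\ell_p$ ball, the group consists of signed permutations. For matrices, $d=s^2$ and the group consists of left and right multiplications by orthogonal matrices.

In Example 5.3, both sets have $\log M\le Cs$. Two points of $Q_1$ in a common ball of radius $1/2$ differ in at most $s/4$ coordinates. Hoeffding's inequality then gives $N_1(1/2)\ge e^{s/8}$. The distance bound above with $l=d$ proves the claim about affine subspaces, and it gives $\Gamma(1/2)\ge cd$.

For $\Theta'$ and $k\le s$, we have $k\log N_k\le Cs^2=Cd$. For $k>s$, taking $E$ to be the first block gives $N_k\le2d+1$. So $cd\le\Gamma(\varepsilon)\le Cd\log d$ for all $\varepsilon\le1/2$, and $\mathcal R_T^*(\Theta')\approx\sqrt{dT}$.

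The set $\Theta''$ is invariant under all sign changes and under a transitive group of coordinate permutations. Together these have no nontrivial invariant subspace. Corollary 5.2 gives $\mathcal R_T^*(\Theta'')\approx\sqrt{dsT}$. ∎

## E. Auxiliary Tools

**(F1) Packing.** A subset of the unit ball of $\mathbb R^l$ with pairwise distances above $\tau$ has at most $(1+2/\tau)^l$ points (Vershynin, 2018).

**(F2) Change of measure.** For every event $A$,
$$|\mathbb P(A)-\mathbb Q(A)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},\qquad\mathbb P(A)\log\frac1{\mathbb Q(A)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$
The first is Pinsker's inequality. The second follows from data processing.

**(F3) Gaussian maxima.** Let $g\sim\mathcal N(0,I)$. For $N$ points $x_i$ of norm at most $R$, we have $\mathbb E\max_i\langle g,x_i\rangle\le R\sqrt{2\log N}$. If their pairwise distances are at least $\tau$, Sudakov's inequality gives $\mathbb E\max_i\langle g,x_i\rangle\ge c\tau\sqrt{\log N}$ (Vershynin, 2018).

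**(F4) Stochastic subgradient method.** Consider a convex function on a compact convex set of diameter $D$, with unbiased subgradient estimates of second moment at most $G^2$. With a suitable step size, the average of $l$ projected iterates has expected suboptimality at most $DG/\sqrt l$ (Nemirovski et al., 2009).

**(F5) Frank–Wolfe method.** Consider a smooth concave function on a simplex whose second derivative along every segment, parametrized by $[0,1]$, is at most $K\ge1$ in absolute value. Within $\mathcal O(K)$ iterations, the Frank–Wolfe method reaches a point at which the derivative towards every vertex is at most $1$ (Jaggi, 2013).

**(F6) Matrix Chernoff bound.** Let $X_l$ be independent $d\times d$ matrices with $0\preceq X_l\preceq I$, and let $\mu=\lambda_{\min}(\sum_l\mathbb EX_l)$. Then $\mathbb P\big(\lambda_{\min}(\sum_lX_l)\le\mu/2\big)\le de^{-\mu/8}$ (Tropp, 2012).
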